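# Which aggregation kinetics can be described by finitely many differential equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural surrogates approximate the Smoluchowski equations by a handful of ordinary differential equations. We determine when such a reduction can be exact. For a switchable source of monomers, the smallest nonlinear model of an observable has the same dimension as the smallest closed system of moments containing it. Any smaller model has an error that no training can remove. We then find all positive kernels $K_{ij}\le\kappa ij$ for which the total cluster density has a finite model. The only homogeneous ones are the constant, additive and multiplicative kernels. Finally, for a constant or vanishing source, we prove that the cluster densities for the Brownian, shear and ballistic kernels, and for a broad class of power-law kernels, satisfy no algebraic differential equation. They therefore have no closed form in terms of elementary, hypergeometric or elliptic functions.

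## I. Introduction

The growth of aerosols, polymers and planetesimals is modelled by the Smoluchowski equations, an infinite system with one equation for each cluster size [1]. Long simulations of this system are expensive, which has prompted a search for small learned models. Lukashevich, Tyukin and Brilliantov [2] approximated its solutions, for kernels with no known analytical solution, by networks equivalent to ten first-order equations. Latent neural differential equations have since been trained for aerosol coagulation [3].

Exact finite descriptions are known only by example. They exist for the bilinear kernel $A+B(i+j)+Cij$ [4], for parity-dependent kernels [1, Sec. 4.3], and for some addition models [5]. For physical rates there are series representations [6], but closed forms are lacking [7]. We know of no proof that they cannot exist, nor of any proof that a list of reducible kernels is complete.

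In this work we ask whether a reduction of the kind proposed in [2] can be exact, and for which kernels. A single trajectory is trivially generated by $\dot z=1$ and a suitable read-out. One must therefore either let the source vary or restrict the form of the model. We treat both cases:

* For a variable source, we find the minimal dimension of a model of any moment. Nonlinear latent variables never do better than a linear choice of moments (Theorem 1).
* We classify the kernels for which the total density has a finite model, with no assumption of homogeneity, smoothness or low rank (Theorem 2).
* For a constant source, we prove that the densities are differentially transcendental for the standard physical kernels and for both non-constant kernels studied in [2] (Theorem 3).

Some of the tools are classical. The first result uses rank arguments from nonlinear realization theory [8–10], and the Borsuk–Ulam theorem as in the theory of nonlinear widths [11]. The closed spaces below are those of exact linear lumping [12]. The third result rests on an observation of Hurwitz [13], in the form used by Ritt and Gourin [14].

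Section II introduces the equations and the models. Section III presents the results, Section IV discusses their limits, and Section V concludes. Formal statements and proofs are in the Appendix.

## II. Reduced models of aggregation processes

### A. Aggregation equations

The densities $c_k$ of clusters of size $k\ge1$ obey
$$
\dot c_k=Q_k(c)+J(t)\delta_{k,1},\qquad c_k(0)=\delta_{k,1},\tag{1}
$$
$$
Q_k(c)=\frac12\sum_{i+j=k}K_{ij}c_ic_j-c_k\sum_jK_{kj}c_j ,
$$
where $J\ge0$ is the source intensity. Unless stated otherwise, the kernel is symmetric and $0<K_{ij}\le\kappa ij$. By a solution we mean one with a locally bounded exponential moment. It is unique and exists locally. For a constant source and $K_{ij}\le\kappa(i+j)$, it is global (Lemma 1). The family considered in [2] is
$$
K_{ij}=i^\mu j^\nu+i^\nu j^\mu ,\tag{2}
$$
and we take $\mu,\nu\le1$.

A sequence $\phi$ of polynomial growth defines the moment $M_\phi=\sum_k\phi(k)c_k$. The constant sequence $\mathbf 1$ gives the total density, the sequence $x(k)=k$ gives the mass, and the indicator $\delta_k$ gives $c_k$.

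### B. General framework

Fix $T>0$ and two distinct intensities $J_1,J_2$. A *schedule* is a source that switches finitely often between them on an interval $[0,t]$, $t\le T$, on which the solution of (1) exists. A *model of dimension $n$* is a system
$$
\dot z=f(z,J(t)),\qquad z(0)=z_0\in\mathbb R^n,\qquad y=h(z),\tag{3}
$$
whose solution exists for every schedule. Here $f(\cdot,J)$ is locally Lipschitz and $h$ is arbitrary. This is the parameter-generating system of [2], with the source as an input.

The *error* of a model is the supremum of $|y(t)-M_\phi(t)|$ over all schedules. Let $\varepsilon_n(\phi)$ be the infimum of the errors of all models of dimension $n$.

### C. Closed systems of moments

Equation (1) implies
$$
\dot M_\phi=\frac12\sum_{i,j}\mathcal B\phi(i,j)c_ic_j+J\phi(1),\qquad
\mathcal B\phi(i,j)=K_{ij}\big[\phi(i+j)-\phi(i)-\phi(j)\big].\tag{4}
$$
A linear space $V$ of sequences is *closed* if $\mathcal B\phi(\cdot,j)\in V$ for all $\phi\in V$ and all $j$. Let $V_\phi$ be the smallest closed space containing $\phi$.

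If $V$ is closed and finite-dimensional, symmetry gives $\mathcal B\phi\in V\otimes V$. Then (4), written for a basis of $V$, is an exact quadratic model of dimension $\dim V$.

## III. Exact reduction for different kernels

### A. The minimal number of equations

Theorem 1 shows that this construction is optimal:
$$
\varepsilon_n(\phi)=0\quad\Longleftrightarrow\quad n\ge\dim V_\phi .
$$
Below this dimension, enlarging the networks that represent $f$ and $h$ cannot drive the error to zero. For example, when $K_{ij}=1$ the density $c_k$ requires exactly $k+1$ equations.

### B. Kernels that admit a finite model

Theorem 2 shows that the total density has a finite model if and only if the following condition holds.

> **(R)** There are integers $p,n_0\ge1$ such that, for every $j$, the function $i\mapsto K_{ij}$ is affine on each progression $\{i\ge n_0:\ i\equiv r \bmod p\}$, and is constant on each of them unless $p$ divides $j$.

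The condition covers the bilinear and parity-dependent kernels, and also mixtures of them. For instance, let $\eta$ be the indicator of the even numbers. Then
$$
K_{ij}=1+i\,\eta(j)+j\,\eta(i)
$$
has an exact model of dimension four. If $\eta$ is instead the indicator of the odd numbers, there is no finite model at all.

Among homogeneous kernels only $A$, $B(i+j)$ and $Cij$ satisfy (R). For the family (2), the total density and each $c_k$ with $k\ge2$ have a finite model precisely when $\mu,\nu\in\{0,1\}$ (Corollary 1).

### C. Physical kernels with a constant source

A function is *differentially algebraic* if it satisfies $P(t,y,y',\dots,y^{(r)})=0$ for some nonzero complex polynomial $P$. This class contains the components of solutions of finite polynomial systems, and the elementary, hypergeometric, elliptic and Painlevé functions. It is closed under arithmetic operations, integration, composition and inversion [15].

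Theorem 3 shows that, for constant $J\ge0$, neither $M_{\mathbf 1}$ nor any $c_k$ is differentially algebraic for the kernels
$$
(ij)^{0.2},\qquad i^{0.5}+j^{0.5},\qquad (i^{1/3}+j^{1/3})(i^{-1/3}+j^{-1/3}),
$$
$$
(i^{1/3}+j^{1/3})^3,\qquad (i^{1/3}+j^{1/3})^2(i^{-1}+j^{-1})^{1/2}.
$$
The first two are those of [2]. The others are the Brownian, shear and ballistic kernels.

A finite cascade built from exponential, sigmoid and ReLU units is differentially algebraic on some subinterval of any time interval. So no such cascade reproduces even one of these densities exactly on any interval.

## IV. Discussion

These results do not contradict the approximations found in [2]. They show that, for the non-constant kernels used there, no finite number of such equations is exact. We do not estimate how fast $\varepsilon_n$ decreases.

Strict positivity cannot be dropped from Theorem 2. Take the addition kernel with $K_{1j}=K_{j1}=\lambda_j$ and all other entries zero, where $\lambda_1=1$ and $\lambda_{j+1}=\lambda_j+1/\lambda_j$. The span of $\delta_1,\mathbf 1,\lambda$ is closed, although $\lambda_j\sim\sqrt{2j}$.

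The choice of observable matters for kernels of infinite rank. For $K_{ij}=\max(i,j)$, the span of $\delta_1,\dots,\delta_k,x$ is closed, so each $c_k$ has a finite model, while the total density has none. Also, a kernel can be analytically tractable without having a finite model. The kernel $2-q^i-q^j$, $0<q<1$, of [1, Sec. 4.4] is an example.

Finally, Theorem 3 leaves open the kernels (2) with an irrational exponent, or with two integer exponents one of which is negative. Theorems 1 and 2 cover these kernels when the source varies.

## V. Conclusion

For a variable source, exact model reduction of aggregation kinetics is equivalent to moment closure. For the total density it is possible precisely under condition (R), which singles out the three classical kernels among all homogeneous ones. For the standard physical kernels, even the monodisperse solution with a constant source lies outside the differentially algebraic functions.

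## Appendix

Let $X_\rho$, $\rho>0$, be the space of complex sequences with $\|c\|_\rho=\sum_k ke^{\rho k}|c_k|<\infty$. Let $e_j$ be the $j$th unit vector and let $(S\phi)(i)=\phi(i+1)$. The *rows* of the kernel are the sequences $K_j(i)=K_{ij}$.

### A. Analyticity of solutions

**Lemma 1.** *Let $J$ be constant and $0<\rho'<\rho$. Suppose the initial state $c^\theta\in X_\rho$ is holomorphic in $\theta$ near $\theta_0$. Then the solution exists, is unique, and is holomorphic in $(\theta,t)$ near $(\theta_0,0)$ with values in $X_{\rho'}$. The radius in $t$ depends on the initial state only through a bound on its norm.*

*In particular, the solution of (1) is real analytic on its interval of existence. This interval is $[0,\infty)$ if $K_{ij}\le\kappa(i+j)$.*

*Proof.* The bound $K_{ij}\le\kappa ij$ gives
$$
\|Q(c)-Q(c')\|_{\rho'}\le\frac{\kappa(\|c\|_\rho+\|c'\|_\rho)}{\rho-\rho'}\,\|c-c'\|_\rho .
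$$
Nishida's theorem [16] concerns an equation $\dot u=\mathcal F(u)$, $u(0)=0$, in a scale of Banach spaces indexed by $\rho<\rho_0$. If $\mathcal F$ has Lipschitz constant $C/(\rho-\rho')$ on a ball and $\|\mathcal F(0)\|_\rho\le C/(\rho_0-\rho)$, there is a unique solution for $|t|<a(\rho_0-\rho)$. Here $a$ depends only on these constants and the ball.

Apply this to $u=c-c^\theta$, with the right-hand side multiplied by a parameter $|\zeta|<1$, in the spaces of bounded holomorphic $X_\rho$-valued functions of $(\theta,\zeta)$. Since $\zeta$ rescales time, the local assertions follow.

Now let $K_{ij}\le\kappa(i+j)$, fix $T$, and put $m=1+JT$. Truncate (1) by retaining only the sizes $k\le N$. The truncated solution is nonnegative and has mass at most $m$. For $\rho\le1$, the sum $\Psi=\sum_k(e^{\rho k}-1-\rho k)c_k$ satisfies
$$
\partial_t\Psi\le\kappa(\Psi+m\rho)\,\partial_\rho\Psi+J\rho^2 .
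$$
Follow $\rho(t)=\rho_0e^{-2\kappa mt}$ with $\rho_0<e^{-2\kappa mT}$. As long as $\Psi\le m\rho$, we have $d\Psi/dt\le J\rho_0^2$, and hence $\Psi\le m\rho_0^2<m\rho(t)$. The bound therefore persists up to time $T$, uniformly in $N$. A subsequential limit is the required solution. $\square$

### B. The minimal dimension of a model

**Theorem 1.** *If $n\ge\dim V_\phi$, then $M_\phi$ has an exact model of dimension $n$. If $n<\dim V_\phi\le\infty$, then $\varepsilon_n(\phi)>0$.*

*Proof.* The first assertion was shown in Section II C.

For the second, consider polynomials in $c_1,c_2,\dots$ of finite degree, possibly with infinitely many terms, whose coefficients grow polynomially in the indices. The derivations $\partial_j=\partial/\partial c_j$, $D=\sum_kQ_k\partial_k$ and $D_J=D+J\partial_1$ act on them.

Let $\mathfrak g$ be the Lie algebra generated by $D_{J_1}$ and $D_{J_2}$. It contains $\partial_1$ and $D$. It then contains every $\partial_j$, because
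$$
[\partial_1,[\partial_j,D]]=K_{1j}(\partial_{j+1}-\partial_j-\partial_1).
$$
Let $\mathcal O$ be the span of all $D_{J^1}\cdots D_{J^l}M_\phi$ with $l\ge0$ and $J^a\in\{J_1,J_2\}$. This space is invariant under $\mathfrak g$.

For a word $w=(J^1,\dots,J^m)$, let $c^w(t_1,\dots,t_m)$ be the state reached by applying these intensities for the durations $t_1,\dots,t_m$. By Lemma 1 it is analytic near the origin. Let $r$ be the supremum of the generic ranks of the maps $(P_1,\dots,P_l)\circ c^w$, over all words and all finite families in $\mathcal O$.

*Part 1: $\dim V_\phi\le r$.* Assume $r<\infty$ and choose $w,P_1,\dots,P_r$ attaining it. Freeze all but $r$ durations, so that the functions $\xi_a=P_a\circ c^w$ are coordinates on a small $r$-dimensional set $\Omega$. Take $\Omega$ close enough to the origin that the maps for the words $(w,J_1)$ and $(w,J_2)$ are analytic near $\Omega\times\{0\}$. Write $\hat P=P\circ c^w|_\Omega$.

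By maximality of $r$, all minors of order $r+1$ vanish for these two longer words. At $t_{m+1}=0$ this gives
$$
\widehat{D_JP}=\sum_a\widehat{D_JP_a}\;\frac{\partial\hat P}{\partial\xi_a},\qquad P\in\mathcal O .
$$
Taking commutators, every $Z\in\mathfrak g$ has a vector field $\hat Z$ on $\Omega$ such that $\widehat{ZP}=\hat Z\hat P$ for all $P\in\mathcal O$. Apply this to $Z=\partial_j$ for all $j$. At a point $c^*\in c^w(\Omega)$, it follows that the space of gradients
$$
V(c^*)=\{\nabla P(c^*):P\in\mathcal O\}
$$
has dimension at most $r$.

Expand $\nabla P(c)$ by Taylor's formula at $c^*$, for any real, exponentially decaying $c$. Since $\mathcal O$ is invariant under all $\partial_j$, and a finite-dimensional space of sequences is closed under pointwise limits, we get $V(c)\subset V(c^*)$. Reversing the roles of the two points shows that $V(c)=V$ does not depend on $c$.

Clearly $\phi=\nabla M_\phi\in V$. Given $\psi\in V$ and $j$, choose $P\in\mathcal O$ with $\nabla P(e_j)=\psi$. Then
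$$
\mathcal B\psi(\cdot,j)=\nabla(DP)(e_j)-\sum_kQ_k(e_j)\,\nabla(\partial_kP)(e_j)\in V .
$$
Thus $V$ is closed and contains $V_\phi$.

*Part 2: $r>n$ implies $\varepsilon_n(\phi)>0$.* Choose a word, polynomials $P_1,\dots,P_{n+1}\in\mathcal O$, and an $(n+1)$-dimensional closed ball of small positive durations on which these polynomials separate the states reached. Denote these states by $c^\theta$, $|\theta|\le1$.

For $|\theta|=1$, some $D_{J^1}\cdots D_{J^l}M_\phi$ takes different values at $c^\theta$ and $c^{-\theta}$. This quantity is a mixed derivative of the final value of $M_\phi$ with respect to the durations of a continuation $(J^1,\dots,J^l)$. Hence an arbitrarily short common continuation produces different values of $M_\phi$ from these two states.

By Lemma 1, the same continuation works for nearby $\theta$. By compactness, there is $\varepsilon>0$ such that every antipodal pair is separated by at least $2\varepsilon$ by some continuation.

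For any model (3), the state $z\in\mathbb R^n$ reached at the end of the initial schedule is continuous in $\theta$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\theta$ with $|\theta|=1$. The model then gives equal outputs after any common continuation, so its error is at least $\varepsilon$. $\square$

### C. Classification of kernels

**Theorem 2.** *The space $V_{\mathbf 1}$ is finite-dimensional if and only if (R) holds.*

*Proof.* Suppose (R) holds. The sequences that are affine on each of the progressions in (R) form a space of dimension $n_0-1+2p$, which contains $\mathbf 1$. Let $\phi$ belong to it. If $p\mid j$, then $\phi(i+j)-\phi(i)-\phi(j)$ is constant in $i$ on each progression. Otherwise $K_{ij}$ is. In both cases $\mathcal B\phi(\cdot,j)$ is affine on each progression, so the space is closed.

Conversely, suppose $\dim V_{\mathbf 1}<\infty$, and let $V$ be the complexification of $V_{\mathbf 1}+\mathbb Rx$. Since $\mathcal B\mathbf 1=-K$ and $\mathcal Bx=0$, we have $K\in V\otimes V$. In particular,
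$$
j\mapsto\ell(K_j)\ \text{ belongs to }V\text{ for every linear functional }\ell\text{ on }V.\tag{5}
$$
The operators
$$
L_j\phi=K_j\,(S^j\phi-\phi)=\mathcal B\phi(\cdot,j)+\phi(j)K_j
$$
preserve $V$, and
$$
S^j\phi=\phi+L_j\phi/K_j .\tag{6}
$$
Since $L_jx=jK_j$, minimality shows that $V$ is spanned by $\mathbf 1$ and the sequences $L_{j_1}\cdots L_{j_m}x$, $m\ge0$.

The rest of the proof has seven parts. The first three describe the rows with large index. The next three extend the description to all rows, and the last gives the divisibility condition.

*Part 1: separation of residue classes.* This is a standard argument of difference algebra (cf. [17, Ch. 1]). The algebra $\mathcal A$ of sequences generated by $V$ is Noetherian. So there is $n_0$ such that every element of $\mathcal A$ that vanishes eventually vanishes on all of $[n_0,\infty)$.

Let $R$ be the ring of sequences $a/b$ on $[n_0,\infty)$, where $a,b\in\mathcal A$ and $b$ has no zero there. It is Noetherian and reduced. By (6), $S$ maps $R$ into itself, and it is injective by the choice of $n_0$.

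The preimages $S^{-1}\mathfrak p$ of the finitely many minimal primes have zero intersection. Hence every minimal prime is one of these preimages, and $S^{-1}$ permutes the minimal primes.

Choose a minimal prime $\mathfrak p_{n_0}$ whose elements vanish at $n_0$, and set $\mathfrak p_{i+1}=S^{-1}\mathfrak p_i$. The elements of $\mathfrak p_i$ vanish at $i$. Let $q$ be the least period of the sequence $(\mathfrak p_i)$, and let $I_r\subset R$ be the ideal of sequences vanishing on the class $r$ modulo $q$.

Then $\mathfrak p_r\subset I_r$. Since $\bigcap_sI_s=0$, we also have $\mathfrak p_r\supset I_s\supset\mathfrak p_s$ for some $s$, and minimality forces $s=r$. Thus $I_r=\mathfrak p_r$ and $I_{r+1}=S^{-1}I_r$. The restriction of $R$ to each class is therefore an integral domain. Its fraction field $F_r$ is finitely generated over $\mathbb C$.

*Part 2: the rows $K_j$, $j\ge n_0$, satisfy linear recurrences.* Fix $r$ and a normal projective variety with function field $F_r$. For a prime divisor $\Delta$ on it and $\phi\in R$, let $\operatorname{ord}\phi$ be the order along $\Delta$ of the restriction of $\phi$ to the class $r$.

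Let $\Sigma$ be the finite set of divisors that are poles of some element of $V$ or zeros of one of $K_{n_0},\dots,K_{n_0+q-1}$. We claim that
$$
\operatorname{ord}(S^nK_j)\ge0\qquad\text{for }\Delta\notin\Sigma,\ n\ge0,\ j\ge n_0 .\tag{7}
$$

Suppose this fails for some $\Delta,n,j_0$. Take $j_1\equiv j_0+n \bmod q$ with $n_0\le j_1<n_0+q$, so that $\operatorname{ord}K_{j_1}=0$. Choose two functionals on $V$:

* $\ell_0$ vanishes on $\{\phi:\operatorname{ord}(S^n\phi)\ge0\}$ and satisfies $\ell_0(K_{j_0})\ne0$;
* $\ell_1$ vanishes on $\{\phi:\operatorname{ord}\phi>0\}$ and satisfies $\ell_1(K_{j_1})\ne0$.

By (5) and Part 1, the sequences $j\mapsto\ell_0(K_j)$ and $j\mapsto\ell_1(K_{j+n})$ are nonzero elements of the domain $R/I_{j_0}$. Their product is nonzero, so some $j$ satisfies
$$
\operatorname{ord}(S^nK_j)<0,\qquad \operatorname{ord}K_{j+n}=0 .
$$
The second relation and (6) give $\operatorname{ord}(S^{n+j}\phi)\ge0$ for all $\phi\in V$. Choose $\phi\in V$ minimizing $\operatorname{ord}(S^n\phi)$. The minimum is negative. Then
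$$
S^n(L_j\phi)=(S^nK_j)\,(S^{n+j}\phi-S^n\phi)
$$
has strictly smaller order. This contradicts $L_j\phi\in V$ and proves (7).

For $\Delta\in\Sigma$, equation (6) bounds $\operatorname{ord}(S^nK_j)$ from below uniformly in $n$, because the order takes finitely many values on a finite-dimensional space.

Rational functions whose poles are bounded by a fixed divisor on a normal projective variety form a finite-dimensional space. So the shifts of $K_j$ span a finite-dimensional space on every class. Hence $K_j$ is, for large $i$, a finite sum of polynomials times exponentials.

*Part 3: these rows are affine on residue classes.* From now on we identify sequences that agree for large $i$, and we replace $q$ by a multiple when necessary. A sequence is *quasi-rational* if it is given by a rational function on each class of some modulus.

Let $\mathcal E$ be the ring of finite sums $\sum_\lambda g_\lambda(i)\lambda^i$, with $g_\lambda$ rational and $\lambda\in\mathbb C^*$. This representation is unique. The *weight* of a term is the image of $\lambda$ in $\mathbb C^*$ modulo roots of unity. This group is torsion-free, so it has a total order compatible with multiplication. By reversing the order, we can make any prescribed weight other than $1$ larger than $1$.

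The component $\phi_\gamma$ of weight $\gamma$ equals $\Lambda^i$ times a quasi-rational sequence, where $\Lambda$ represents $\gamma$. Put $V'=V\cap\mathcal E$, and choose $q$ so that all these factors, for all elements of $V'$, are rational on each class modulo $q$. On each class, largest weights then multiply under products.

Suppose a row $K_j\in V'$ has a component of weight greater than $1$ on the class $r$. Let $\gamma>1$ be the largest weight occurring in $V'$ on that class. Then
$$
\phi_\gamma(i+j)=\phi_\gamma(i)\qquad\text{for }i\equiv r,\ \phi\in V'.\tag{8}
$$
Indeed, otherwise $L_j\phi\in V'$ would have a larger weight on that class.

Assume that a row with index at least $n_0$ has a component of weight other than $1$ on the class $r$. Order the weights so that this one exceeds $1$. Choose a functional $\ell$ that is nonzero on this row and vanishes on all elements of $V'$ lacking this component. By (5) and the choice of $n_0$, we have $\ell(K_j)\ne0$ for infinitely many $j$. So (8) holds for two congruent indices $j<j'$.

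Take $\phi$ with $\phi_\gamma\ne0$ on the class $r$. By (8), on the class $r+j$ we have $\phi_\gamma=\Lambda^ig(i)$ with $g\ne0$ rational, and
$$
\Lambda^{j'-j}=g(i+j)/g(i+j')\to1\qquad(i\to\infty).
$$
Thus $\Lambda$ is a root of unity, contradicting $\gamma>1$.

The rows $K_j$, $j\ge n_0$, are therefore polynomial on each class. Their degree is at most one, since $K_{ij}\le\kappa ij$. The threshold in $i$ can be taken uniform, because the rows span a finite-dimensional space. By symmetry, for large $i,j$ in given classes, $K_{ij}$ is a polynomial of degree at most one in each variable.

*Part 4: $V\subset\mathcal E$, and all poles are simple.* Let $W$ be the finite-dimensional span of the sequences $\chi\phi$ and $\chi x\phi$, where $\phi\in V$ and $\chi$ is $q$-periodic. For $j\ge n_0$,
$$
K_jS^j\phi=L_j\phi+K_j\phi\in W .\tag{9}
$$
Work on a fixed class, and let $j$ run over large multiples of $q$. There $K_j=P(x,j)$ for a polynomial $P$. By (9),
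$$
P(x,j+q)\,S^{j+q}\phi\in W,\qquad P(x+q,j)\,S^{j+q}\phi\in S^qW .
$$
The determinant of the coefficients of the two affine functions $P(x,j+q)$ and $P(x+q,j)$ is a polynomial in $j$. There are two cases.

* If it is not identically zero, the span of the two functions contains $1$ for large $j$. Then $S^{j+q}\phi\in W+S^qW$, and we put $\pi=1$.
* If it vanishes identically, fix a large multiple $j_0$ of $q$ and put $\pi(x)=P(x-j_0,j_0)$. By induction, $P(x,j)$ is proportional to $\pi(x+j)$. Then $S^j(\pi\phi)\in W$.

In both cases $\pi\ne0$, $\deg\pi\le1$, and $\pi\phi$ satisfies a linear recurrence on the class. Hence $V\subset\mathcal E$, and the rational coefficients of its elements have at most simple poles.

*Part 5: all elements of $V$ are quasi-rational.* By our description of a spanning set, it is enough to prove this for the rows. Suppose some row $K_e$ has a component of weight greater than $1$ on the class $r$. Let $\gamma$ be the largest weight occurring anywhere in $V$, and put $Z=\{\phi_\gamma:\phi\in V\}$. By Part 3, $L_jZ\subset Z$ for $j\ge n_0$.

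Represent the elements of $Z$ by their formulas on a half-line to the right of all poles. Let $\psi\in Z$, and let $\ell$ be a finite combination of point evaluations that annihilates $Z$. For large $j$,
$$
\ell(K_jS^j\psi)=\ell(K_j\psi).
$$
As $j$ runs over a class, the left side is $\Lambda^j$ times a rational function of $j$, and the right side is affine in $j$. Since $\Lambda$ is not a root of unity, both sides vanish. Such functionals determine $Z$, so $K_j\psi$ and $K_jS^j\psi$ belong to $Z$.

Multiplication by $K_j$ is injective, and hence bijective on $Z$. It follows that $S^jZ=Z$ for all large $j$, and so $SZ=Z$.

In particular, $\gamma$ occurs on every class. Equation (8) now gives $\psi(i+e)=\psi(i)$ on the class $r$ for all $\psi\in Z$. By shift invariance this holds on all classes. Thus every $\psi\in Z$ is periodic, which contradicts $\gamma>1$.

*Part 6: no row has a pole.* Write $K_j=s_jx+o(x)$, where $s_j\ge0$ is $q$-periodic. Let $\sim$ be the equivalence relation on $\mathbb Z/q$ generated by $r\sim r+j$ whenever $s_j(r)>0$. Call a $q$-periodic sequence *balanced* if it is constant on equivalence classes. We claim that
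$$
\phi\in V,\quad \phi=\chi x^d+o(x^d),\quad \chi\ q\text{-periodic}\quad\Longrightarrow\quad\chi\text{ is balanced}.\tag{10}
$$

Put $G_j\chi=s_j(S^j\chi-\chi)$. Then $L_j^m\phi=(G_j^m\chi)x^{d+m}+o(x^{d+m})$. Degrees are bounded in $V$, so $G_j^m\chi=0$ for large $m$. Thus $e^{tG_j}\chi$ is a polynomial in $t$. It is also bounded for $t\ge0$, because $G_j$ generates a Markov chain on $\mathbb Z/q$. Hence $G_j\chi=0$ for every $j$, which proves (10).

Suppose now that $K_e$ has a pole at $\zeta$ on the class $r$. The sequence $K_e(S^eK_e-K_e)\in V$ has at most a simple pole there. Hence $K_e$ also has a pole at $\zeta+e$ on the class $r+e$.

The poles of elements of $W$ form a finite set. Apply (9) to $\phi=K_e$ with $j$ large. The affine function representing $K_j$ on the class $r-j$ must then vanish at $\zeta-j$. The one on the class $r+e-j$ must vanish at $\zeta+e-j$.

The first fact gives $s_j(r-j)>0$, so $r-j\sim r$ for all large $j$. There is thus a single equivalence class. Applying (10) to $K_j$, and then to $K_j-s_jx$, shows that $K_j$ is given by the same affine function on all classes. This nonzero function has two distinct zeros, which is impossible.

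*Part 7: the divisibility condition.* Every row now has the form $K_j=s_jx+a_j$ with periodic coefficients. Let $\phi=\chi x+\psi\in V$, with $\chi,\psi$ periodic. By (10), $\chi$ and $s_j$ are balanced. Consequently $L_j\phi=\chi_jx+\psi_j$, where
$$
\chi_j=s_j\,(jS^j\chi+S^j\psi-\psi)+a_j\,(S^j\chi-\chi),\qquad
\psi_j=a_j\,(jS^j\chi+S^j\psi-\psi).\tag{11}
$$
The coefficient $\chi_j$ is balanced too.

If $s_j(r)>0$, the whole cycle $r+j\mathbb Z$ lies in one equivalence class. By (11), $S^j\psi-\psi$ is constant on this cycle. Its sum over the cycle is zero, so it vanishes there. Hence $\psi$ is balanced. The same conclusion, applied to $K_j$ and $L_j\phi$, shows that $a_j$ and $\psi_j$ are balanced.

Next, $S^m\chi$ and $S^m\psi$ are balanced for every $m\ge1$. On an equivalence class where $s_m>0$, they equal $\chi$ and $\psi$. On one where $s_m=0$, the coefficient $a_m$ is a positive constant. The two formulas in (11) then show, in turn, that $S^m\chi$ and $S^m\psi$ are constant there.

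Therefore $s_j(r)>0$ implies
$$
\chi(r+j+m)=\chi(r+m),\qquad\psi(r+j+m)=\psi(r+m)\qquad\text{for all }m\ge1 .
$$
So $j$ is a period of both $\chi$ and $\psi$. Let $p$ be the greatest common divisor of $q$ and of all $j$ with $s_j\not\equiv0$. The coefficients of every row are $p$-periodic, and $s_j\equiv0$ unless $p\mid j$. Since the rows span a finite-dimensional space, one threshold serves for all of them. This is (R). $\square$

**Corollary 1.**

*(a) Suppose $K_{mi,mj}=m^\lambda K_{ij}$ for all positive integers $m,i,j$. Then the total density has a finite model if and only if $K_{ij}$ equals $A$, $B(i+j)$ or $Cij$.*

*(b) Suppose the rows $K_1,\dots,K_k$ span all the rows. Then $c_k$ has a finite model if and only if (R) holds. For the family (2) and any $k\ge2$, this means $\mu,\nu\in\{0,1\}$.*

*Proof.* (a) The three kernels satisfy (R). Conversely, (R) gives constants $A,B,C$ such that
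$$
m^\lambda K_{ij}=A+Bm(i+j)+Cm^2ij
$$
for all $i,j$ and all large multiples $m$ of $p$. Only one term on the right can be nonzero.

(b) For $j<k$ we have $\mathcal B\delta_k(\cdot,j)=K_{k-j,j}\delta_{k-j}-K_{kj}\delta_k$. Also, $\mathcal B\delta_l(\cdot,l)=-K_l-K_{ll}\delta_l$. Hence $V_{\delta_k}$ contains $\delta_l$ and $K_l$ for all $l\le k$. It therefore contains all the rows, so $V_{\delta_k}+\mathbb R\mathbf 1$ is closed and Theorem 2 applies.

Conversely, under (R) take $n_0>k$ in the first paragraph of the proof of Theorem 2. For the family (2), the rows $K_1,K_2$ span all the rows, and (a) applies. $\square$

### D. Differential transcendence

**Theorem 3.** *Let $J\ge0$ be constant. Let $K$ be the ballistic kernel, or a finite sum*
$$
K_{ij}=\sum_a\kappa_a\,(i^{\mu_a}j^{\nu_a}+i^{\nu_a}j^{\mu_a}),\qquad\kappa_a>0,
$$
*whose exponents are rational, at most $1$, and not all integers. Then neither $M_{\mathbf 1}$ nor any $c_k$ is differentially algebraic on any open subinterval of the interval of existence of (1).*

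*Proof.* By Lemma 1, an algebraic differential equation valid on a subinterval also holds for the Taylor series at $t=0$. We show that the Taylor coefficients rule this out.

*Part 1: Hurwitz's observation [13, 14].* If $y=\sum_nb_nt^n$ is differentially algebraic, then its coefficients generate a finitely generated field over $\mathbb Q$.

To see this, take an equation $P[y]=0$ of minimal degree in $y$ and its derivatives. Its linearization $\mathcal L$ at $y$ is nonzero. So for some integer $e$ and some nonzero polynomial $\pi$,
$$
\mathcal Lt^n=\pi(n)t^{n+e}+O(t^{n+e+1}).
$$
For large $n$, the truncation $y_n=\sum_{m<n}b_mt^m$ then satisfies
$$
P[y_n]=-\pi(n)b_nt^{n+e}+O(t^{n+e+1}).
$$
Thus $b_n$ lies in the field generated by $b_0,\dots,b_{n-1}$ and the coefficients of $P$ and $\pi$. The claim follows, because subfields of finitely generated fields are finitely generated.

*Part 2: a tower of fields.* Let $d$ be a common denominator of the exponents, and let $E$ be the field generated by $J$ and the $\kappa_a$. For a prime $\ell$, put
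$$
E_\ell=E(i^{1/d}:i<\ell)\subset\mathbb R .
$$
By Besicovitch's theorem [18], the positive $d$th roots of $m$ distinct primes generate an extension of $\mathbb Q$ of degree $d^m$. The field $E$ is a finite extension, of degree $s$ say, of a purely transcendental extension of $\mathbb Q$. So these roots have degree at least $d^m/s$ over $E$. Each prime contributes a factor at most $d$. Therefore $\ell^{1/d}$ has degree exactly $d$ over $E_\ell$ for all large primes $\ell$.

For the ballistic kernel, take $d=3$ and also adjoin to each $E_\ell$ the square roots of all positive rationals. Successive quadratic extensions do not change the degree $3$.

In both cases $K_{ij}\in E_\ell$ for $i,j<\ell$. For $i<\ell$, the rate $K_{i\ell}$ is a combination of $1,\ell^{1/d},\dots,\ell^{(d-1)/d}$ with nonnegative coefficients in $E_\ell$. At least one coefficient other than the first is positive. Hence, for large $\ell$,
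$$
\sum_{i\le k}w_iK_{i\ell}\notin E_\ell\qquad\text{whenever }k<\ell,\ w_i\in E_\ell,\ w_i>0 .\tag{12}
$$

*Part 3: the Taylor coefficients.* Induction in (1) shows that $c_k=t^{k-1}\sum_{m\ge0}u_{k,m}t^m$, where $u_{1,0}=1$ and
$$
(k-1+m)\,u_{k,m}=\frac12\sum_{i+j=k}K_{ij}\sum_{a+b=m}u_{i,a}u_{j,b}-\sum_{j+a+b=m}K_{kj}u_{k,a}u_{j,b}+J\delta_{k,1}\delta_{m,1}.
$$
In particular, $u_{k,0}>0$ for all $k$. Induction on $m$ and then on $k$ shows that $u_{k,m}\in E_\ell$ for $k,m<\ell$. Also $u_{\ell,0}\in E_\ell$.

Now take $m=\ell>k$. Modulo the additive group $E_\ell$, the recurrence becomes
$$
(k-1+\ell)\,u_{k,\ell}\equiv\sum_{i+j=k}K_{ij}u_{j,0}\,u_{i,\ell}-K_{k\ell}\,u_{k,0}u_{\ell,0}.
$$
Induction on $k$ gives $u_{k,\ell}\equiv-\sum_{i\le k}w_iK_{i\ell}$ with positive $w_i\in E_\ell$. By (12), $u_{k,\ell}\notin E_\ell$ for all large primes $\ell$.

Similarly, the coefficient of $t^{\ell-1}$ in
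$$
\dot M_{\mathbf 1}=J-\frac12\sum_{i,j}K_{ij}c_ic_j
$$
is congruent to $-K_{1\ell}u_{\ell,0}$. It too lies outside $E_\ell$.

All Taylor coefficients of $c_k$ and of $M_{\mathbf 1}$ lie in the increasing union of the fields $E_\ell$. If one of these functions were differentially algebraic, Part 1 would place all its coefficients in a single $E_{\ell_0}$. They would then lie in $E_\ell$ for every prime $\ell\ge\ell_0$, a contradiction. $\square$
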